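\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\SC}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convolutional Networks are Robustly Learnable\\
from Few Examples, but Only Improperly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

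\begin{abstract}
We show that the gap between proper and improper adversarially robust learning
occurs for ordinary neural networks under $\ell_\infty$ perturbations. A ReLU
convolutional network of constant size, on inputs with $n$ patches, is robustly
learnable from $O(\log n)$ examples, but every \emph{proper} learning rule needs
$\Omega(n)$. With quadratic activations and inputs of arbitrary length, we obtain
a network of finite VC dimension that no proper rule can robustly learn at all.
\end{abstract}

\section{Introduction}

The usual way to make a neural network resist adversarial examples is adversarial
training \citep{madry18}. One fixes an architecture $\HH$ and a set $\U(x)$ of
allowed perturbations of each input $x$, and searches $\HH$ for a network that is
correct on all perturbations of the training set. What one wants is a predictor
$h$ with small robust risk under the data distribution $\D$,
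\[
\mathrm R_\U(h;\D)=\Pr_{(x,y)\sim\D}\big[\exists z\in\U(x):h(z)\neq y\big].
\]
Adversarial training is a \emph{proper} rule, since its output lies in $\HH$.

\citet{mhs19} proved that this restriction can be fatal. Every class of finite VC
dimension is robustly learnable, but some classes are not robustly learnable by
any proper rule. Their example was designed for the purpose, and they asked
whether such gaps exist for actual neural network architectures. Their positive
result is now sharp: \citet{montasser26} and \citet{hs26} showed that a number of
examples linear in the VC dimension suffices against every adversary.

Should one expect a gap for real networks? For halfspaces and norm balls there is
none \citep{cullina18}. For fully connected ReLU networks and $\ell_\infty$ balls,
quantifier elimination bounds the gap by a polynomial in the number of weights.
We show that the picture changes once weights are shared. Our networks have one
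convolutional layer, global pooling, and a head. All weights are trainable, and
the adversary is the usual $\ell_\infty$ ball. We prove the following.
\begin{itemize}
\item For every such ReLU network with at least two channels and a fully connected
head, proper robust learning on inputs with $n$ patches requires $\Omega(n/\eps)$
examples. This holds even if the learner may replace the head by an arbitrary
function, and it is tight up to logarithmic factors. An improper rule needs only
$O(\log(n)/\eps)$ examples.
\item With quadratic activations and a threshold head, the class has finite VC
dimension on inputs of all lengths together. It is not properly robustly learnable
from any number of examples.
\end{itemize}

So on a small convolutional network, every form of adversarial training can need
exponentially more data than a majority vote of adversarially trained networks,
whatever optimizer, surrogate loss or regularizer is used. This answers one
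question of \citet{mhs19}. It is a narrower result than their general theorem, and
it makes no progress on the sample compression conjecture, which they also
discuss. Section~\ref{sec:discussion} states its limitations.

The closest earlier work is the lower bound of \citet{mhs19}.
Lemma~\ref{lem:trap} is a variant of their argument, in which the learner must
give up some examples before it knows which ones matter. What is new is a way to
force a real architecture into this position. Encoding binary choices in the
activation pattern of a network is familiar from hardness proofs for verification
\citep{katz17}. The improper upper bound is an application of
\citet{montasser26}. The norm-based bounds of \citet{khim18} and \citet{yin19}
concern uniform convergence of surrogate losses, and do not give lower bounds for
all proper rules.

\section{Problem Setup}

An input is a sequence $z=(z_1,\dots,z_n)$ of $n$ non-overlapping patches in
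$\R^q$. We write $\X_n=(\R^q)^n$ and $\X_\infty=\bigcup_n\X_n$. Labels are $\pm1$.
We fix a radius $\gamma>0$, and let $\U(x)$ consist of all $z$ of the same length
as $x$ with $\|z-x\|_\infty\le\gamma$. A predictor \emph{passes} the example
$(x,y)$ if it outputs $y$ on all of $\U(x)$, and \emph{fails} it otherwise.

\begin{definition}[Convolutional Networks]
Let $\phi:\R\to\R$ be an activation, $w$ a number of channels, and $\F$ a class of
heads $\R^w\to\{\pm1\}$. The class $\HH_n(\phi,w,\F)$ consists of the functions on
$\X_n$ of the form
\[
z\mapsto f\big(\Phi_1(z),\dots,\Phi_w(z)\big),\qquad
\Phi_j(z)=\sum_i\phi\big(\ip{u_j}{z_i}+b_j\big),
\]
with $f\in\F$, $u_j\in\R^q$ and $b_j\in\R$. We call $\ip{u_j}{\cdot}+b_j$ a
\emph{filter}.
\end{definition}

We use the activations $\relu(a)=a_+$ and $\sq(a)=a^2$. The \emph{threshold heads}
$\OO_w$ are the functions that output $+1$ exactly when $\Phi_j\ge\tau_j$ for all
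$j$, where $\tau\in\R^w$. We say that channel $j$ is \emph{on} when
$\Phi_j\ge\tau_j$. A \emph{fully connected head} is the sign of a ReLU network of
fixed architecture with at least $w$ units in its first hidden layer, where
$\mathrm{sign}(0)=+1$. Such a class contains $\OO_w$, because it can compute
$-\sum_j(\tau_j-\Phi_j)_+$. We write $\F_{\rm all}$ for the class of all heads.

\begin{definition}[Realizable Robust Sample Complexity]
For classes $\HH$ and $\G$, let $\SC(\eps;\HH,\G)$ be the least $N$ for which some
possibly randomized rule with outputs in $\G$ has the following property. For
every $\D$ on which some $h^*\in\HH$ has robust risk zero, the rule, given $N$
i.i.d.\ examples, returns a predictor of robust risk at most $\eps$ with
probability at least $7/8$. It is $\infty$ if there is no such $N$. We write
$\SC_{\rm prop}(\eps;\HH)$ when $\G=\HH$, and $\SC_{\rm imp}(\eps;\HH)$ when $\G$
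is unrestricted.
\end{definition}

We assume measurability wherever it is needed. The lower bounds use only finitely
supported distributions, and they apply to the agnostic setting as well.

\section{Proper Learning Needs Linearly Many Examples}\label{sec:relu}

We begin with the lower bound. The target has a threshold head, while the learner
may use any head.

\begin{theorem}\label{thm:relu}
Let $q\ge2$, $w\ge2$, $n\ge w+7$ and $\eps\le1/(11w^2)$. Then
\[
\SC\big(\eps;\HH_n(\relu,w,\OO_w),\HH_n(\relu,w,\F_{\rm all})\big)
\ \ge\ \frac{\lfloor(n-w-5)/2\rfloor}{32\eps}.
\]
In particular, this bound holds for $\SC_{\rm prop}(\eps;\HH_n(\relu,w,\F))$
whenever $\F\supseteq\OO_w$.
\end{theorem}

The proof uses a few \emph{anchor} examples, which determine the learner's filters
up to two small biases. Further \emph{test} examples are sensitive to individual
binary digits of these biases. We first state the general form of the argument
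(the proof is in Appendix~\ref{app:aux}).

\begin{lemma}\label{lem:trap}
Suppose there are $\alpha\ge1$ anchor examples, and test examples $e^s_{r,b}$ for
$s\in\{\pm1\}$, $r\in[m]$ and $b\in\{0,1\}$, such that:
\begin{itemize}
\item[(i)] For every $v\in\{0,1\}^m$, some $h_v\in\HH$ passes all anchors and all
$2m$ tests $e^{s}_{r,v_r}$.
\item[(ii)] Every $h\in\G$ that passes all anchors fails, for each $r$, at least
one of the four tests $e^s_{r,b}$.
\end{itemize}
Then $\SC(\eps;\HH,\G)\ge m/(32\eps)$ for all $\eps<1/(\alpha+16)$.
\end{lemma}

Next we set up the arithmetic of the tests. Given $m$ and a small $\kappa>0$, put
$\bar S=(2^m-1)/2$ and $\xi=2^{m-1}\kappa$. For $S\in\{0,\dots,2^m-1\}$, a sign
$s$, and biases $\nu=(\nu_1,\nu_2)$, define
\[
A_1(S,s;\nu)=\kappa\big(S-\bar S+\tfrac34\big)+s\nu_1,\qquad
A_2(S,s;\nu)=\kappa\big(\bar S-S+\tfrac34\big)+s\nu_2 .
\]
The targets are indexed by $k\in\{0,\dots,2^m-1\}$. Target $k$ has biases
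$\mu=(\mu_1,\mu_2)$ with $\mu_1=-\mu_2=\kappa(\bar S-k)$, so $|\mu_j|<\xi$.

\begin{lemma}\label{lem:digits}
(a) For target $k$ we have $(A_1,A_2)(S,s;\mu)=\kappa(\frac34+d,\frac34-d)$, where
$d=S-k$ if $s=1$, and $d=S-(2^m-1-k)$ if $s=-1$.

(b) Suppose $|\nu_1|,|\nu_2|\le\xi+\kappa/16$. Then $A_1,A_2\le3\xi$ for all
$(S,s)$, and $A_1,A_2\ge\kappa/8$ for some $(S,s)$.
\end{lemma}

\begin{proof}
Part (a) and the upper bound in (b) follow by substitution. For the lower bound,
choose $s$ with $s(\nu_1+\nu_2)\ge0$, and let $P=\bar S-s\nu_1/\kappa$. Then
$-\frac9{16}\le P\le2^m-1+\frac9{16}$, so some admissible $S$ has
$|S-P|\le\frac9{16}$. Now $A_1=\kappa(S-P+\frac34)$ and
$A_2\ge\kappa(P-S+\frac34)$.
\end{proof}

We will build negative examples $T(s,r,b)$ on which the adversary can choose any
$S$ whose $r$th binary digit $S_r$ equals $b$. The choice is made by a subset sum.
Given $r$ and $b$, let $\omega_i=2^{i-1}\kappa$ for $i\in[m]\setminus\{r\}$, and
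let $\omega_i=0$ for all other $i\in[2m]$. For $I\subseteq[2m]$ put
\[
S(I)=b\,2^{r-1}+\kappa^{-1}\textstyle\sum_{i\in I}\omega_i .
\]
The $r$th digit of $S(I)$ is always $b$. Conversely, every $S$ with $S_r=b$ equals
$S(I)$ for a set $I$ of size exactly $m$, since we may pad $I$ with zero weights.
In Lemma~\ref{lem:trap} we take
\begin{equation}\label{eq:index}
e^{+1}_{r,b}=T(+1,r,1-b),\qquad e^{-1}_{r,b}=T(-1,r,b),
\end{equation}
and we let $h_v$ be the target $k$ with digits $v$. On the tests $e^s_{r,v_r}$,
the integer $d$ of Lemma~\ref{lem:digits}(a) is then nonzero for every $I$.

Finally, we reduce to the plane. Our examples vanish outside the first two
coordinates $a,a'$ of each patch, and our targets ignore the other coordinates.
When we attack the learner, we leave those coordinates at zero. We use the
coordinates $x=(a+a')/(2\gamma)$ and $y=(a-a')/(2\gamma)$. In these, the adversary
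moves each patch independently within the diamond $|dx|+|dy|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $m=\lfloor(n-w-5)/2\rfloor$, $J=m+2$ and $t=1/4$. We first choose $\kappa$
small, in particular so that $\xi\le1/100$. We then choose a scale $M$ that is
large in terms of $n$, $w$ and $\kappa$.

\paragraph{The targets.}
Fix a convex polygon in the quadrant $\{x\le0,\,y\le0\}$ that has at least $w$
edges, two of which lie on the axes and meet at the origin. Scale it by $M$. Let
$\lambda_1=x,\ \lambda_2=y,\ \lambda_3,\dots,\lambda_w$ be the signed distances to
the lines of $w$ of its edges, taken positive outside the polygon, and let
$n_j=\nabla\lambda_j$. Put $\mu_j=0$ for $j\ge3$. Target $k$ has filters
$\lambda_j+\mu_j$ and thresholds $\tau_j=J(t+\mu_j)$.

We use two kinds of auxiliary patches. The \emph{filler} $(-3,-3)$ has
$\lambda_j\le-3$ for every $j$. The \emph{booster} $o_j$ lies just outside the
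midpoint of edge $j$, with $\lambda_j(o_j)=n+3$ and $\lambda_i(o_j)\le-3$ for
$i\ne j$. Any patch within distance $2$ of $o_j$ turns channel $j$ of every target
on. We pad all inputs below to length $n$ with fillers. None has more than
$2m+w+5\le n$ other patches.

\paragraph{The anchors.}
Given $j$ and a point $p$ with $\lambda_j(p)=0$, we define two inputs $z^+$ and
$z^-$. Both contain the boosters $o_i$ for $i\neq j$, and the same $J-1$ patches
with $\lambda_j=(Jt-\xi)/(J-1)$. In addition, $z^+$ contains the two patches
$p\pm\xi n_j$, while $z^-$ contains $p$ twice. For every target,
\[
\Phi_j(z^+)=\tau_j,\qquad \Phi_j(z^-)=\tau_j-\xi+|\mu_j|<\tau_j .
\]
Let $d_j$ maximize $\ip{n_j}{\cdot}$ on the diamond. Adding $d_j$ to every patch
of $z^+$ gives a positive anchor, and subtracting $d_j$ from every patch of $z^-$
gives a negative anchor. Their perturbation sets contain $z^+$ and $z^-$,
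respectively. Patch by patch, a perturbation of the first has $\lambda_j$ at least
as large as in $z^+$, and a perturbation of the second has $\lambda_j$ at most as
large as in $z^-$. So every target passes both.

For each $j$ we include these pairs for $w+1$ points $p$ that are spaced $M$ apart
and lie within $O(M)$ of the origin. We also include the pair for $j=1$,
$p=(0,-1)$, and the pair for $j=2$, $p=(-1,0)$.

The last anchor is the \emph{corner anchor}. Let $z^\circ$ consist of $J$ patches
$(t,-3)$, $J$ patches $(-3,t)$, the boosters $o_3,\dots,o_w$, fillers, and one
\emph{balancer}. The balancer is placed so that the patches other than the
boosters sum to $(-10n,-10n)$. Its coordinates then lie in $[-11n,-7n]$. The corner
anchor is the positive example obtained from $z^\circ$ by replacing $t$ with $t+1$
in the first $2J$ patches. Every target passes it. In total there are
$\alpha=2w^2+2w+5$ anchors, and $\alpha+16<11w^2$.

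\paragraph{The tests.}
The negative example $T(s,r,b)$ consists of the boosters $o_3,\dots,o_w$, fillers,
one balancer, and the following patches:
\begin{itemize}
\item $2m$ \emph{choice patches} $(t+\omega_i-1,\ t+\omega_i-1)$;
\item $2+s$ patches $(\beta_1-1,-3)$, where
$(2+s)\beta_1=2t+\kappa(b2^{r-1}-\bar S+\frac34)$;
\item $2+s$ patches $(-3,\beta_2-1)$, where
$(2+s)\beta_2=2t+\kappa(\bar S-b2^{r-1}+\frac34)-\sum_i\omega_i$.
\end{itemize}
Note that $\beta_1,\beta_2\in[0.1,0.6]$. For $I\subseteq[2m]$ we define a
perturbation $z^I$. It moves choice patch $i$ by $(1,0)$ if $i\in I$, and by
$(0,1)$ otherwise. It moves the patches of the second kind by $(1,0)$ and those of
the third kind by $(0,1)$. The sum of the patches of $z^I$ is the same for all $I$
of size $m$. We place the balancer so that this sum, without the boosters, is
$(-10n,-10n)$.

Let $(x_i,y_i)$ be the patches of $z^I$. Adding up the active patches gives, for
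all $|\nu_1|,|\nu_2|\le2\xi$,
\begin{equation}\label{eq:sums}
\begin{aligned}
\textstyle\sum_i(x_i+\nu_1)_+-J(t+\nu_1)&=(|I|-m)(t+\nu_1)+A_1(S(I),s;\nu),\\
\textstyle\sum_i(y_i+\nu_2)_+-J(t+\nu_2)&=(m-|I|)(t+\nu_2)+A_2(S(I),s;\nu).
\end{aligned}
\end{equation}

\paragraph{Condition (i).}
Fix a target, one of its tests $e^s_{r,v_r}$, and a perturbation $z$ of that test.
Each perturbed choice patch has $x+y\le2(t+\omega_i)-1<0$. Since $\mu_1+\mu_2=0$,
it contributes to at most one of $\Phi_1$ and $\Phi_2$. Let $I$ be the set of
choice patches that contribute to $\Phi_1$. Then $\Phi_j(z)\le\Phi_j(z^I)$ for
$j=1,2$. Apply \eqref{eq:sums} with $\nu=\mu$. If $|I|\ne m$, one right-hand side
is at most $-t+4\xi<0$. If $|I|=m$, one is at most $-\kappa/4$ by
Lemma~\ref{lem:digits}(a), because $d\ne0$. In both cases the target outputs $-1$.

\paragraph{Condition (ii): locating the filters.}
Let $h$ have $w$ ReLU channels and an arbitrary head, and suppose that it passes
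all anchors. Then $h(z^+)\ne h(z^-)$ for each pair above. If no filter of $h$ took
both signs on the segment $[p-\xi n_j,p+\xi n_j]$, then $z^+$ and $z^-$ would have
the same pooled features. So some filter changes sign on each of these segments.

Fix $j$. By the pigeonhole principle, one filter changes sign on two of the $w+1$
widely spaced segments. Write it as $c_j\ell_j$, with $c_j\neq0$ and
$\ip{\nabla\ell_j}{n_j}=1$. Then $\ell_j-\lambda_j$ is an affine function of the
position along the line $\lambda_j=0$. It has absolute value at most $\xi$ at two
positions that are at least $M$ apart. Hence its slope is at most $2\xi/M$, and
$|\ell_j-\lambda_j|\le C\xi$ on the polygon and within distance $M$ of it, where
$C$ depends only on $w$. We take $\kappa$ so small that $C\xi\le1/2$. For large
$M$ the zero lines of $\ell_1,\dots,\ell_w$ are distinct, so these account for all
$w$ filters of $h$.

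Let $\nu_j=\ell_j(0)$ for $j=1,2$. On the square $B=[-12n,12n]^2$ we have
\[
\ell_1=x+\nu_1+O(n/M),\qquad \ell_2=y+\nu_2+O(n/M),\qquad
\ell_j<0\ \text{ for }j\ge3 .
\]
Only $\ell_1$ can change sign on the segment at $(0,-1)$, and only $\ell_2$ can
change sign on the segment at $(-1,0)$. So $|\nu_1|,|\nu_2|\le\xi+\kappa/16$ for
large $M$.

Write $\Psi_j(z)=\sum_i\ell_j(z_i)_+$. The sign of $c_j$ is unknown, but
$(-a)_+=a_+-a$. Therefore two inputs have the same pooled features under $h$
whenever they have the same sum of patches and the same $\Psi_1,\dots,\Psi_w$.

\paragraph{Condition (ii): a collision.}
Take $(S,s)$ from Lemma~\ref{lem:digits}(b), and fix any $r$. In the test
$T(s,r,S_r)$, choose $I$ of size $m$ with $S(I)=S$. The inputs $z^I$ and $z^\circ$
have the same boosters and the same sum of patches, and all their other patches
lie in $B$. So they have the same $\Psi_j$ for $j\ge3$. For $j=1,2$,
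equation~\eqref{eq:sums} gives
\[
\Delta_j:=\Psi_j(z^I)-\Psi_j(z^\circ)=A_j(S,s;\nu)+O(n^2/M)\in[0,\tfrac12].
\]
Now modify $z^\circ$. Move one patch $(t,-3)$ by $(\Delta_1,0)$, move one patch
$(-3,t)$ by $(0,\Delta_2)$, and move the balancer by $(-\Delta_1,-\Delta_2)$. The
result $z'$ is a perturbation of the corner anchor, so $h(z')=+1$. The
modification raises $\Psi_1$ by exactly $\Delta_1$ and $\Psi_2$ by exactly
$\Delta_2$. It preserves the other $\Psi_j$ and the sum of the patches. Thus $z'$
and $z^I$ have the same pooled features, and $h(z^I)=+1$ whatever the head is. So
$h$ fails $T(s,r,S_r)$.

Both conditions of Lemma~\ref{lem:trap} hold, and the theorem follows.
\end{proof}

\section{Improper Learning Needs Logarithmically Many Examples}\label{sec:upper}

We now compare Theorem~\ref{thm:relu} with what can be achieved. Let $\RERM_\HH$
assign to each robustly realizable multiset of examples a member of $\HH$ that
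passes all of them. The next lemma is due to \citet{montasser26}, and \citet{hs26}
obtain the optimal rates. Appendix~\ref{app:aux} contains a short proof of the
form that we need.

\begin{lemma}\label{lem:bag}
For every class $\HH$ with $\vc(\H)\ge1$ and every adversary,
$\SC_{\rm imp}(\eps;\HH)=O(\vc(\HH)/\eps)$. This is attained by the majority vote
of $\RERM_\HH$ over all halves of the sample.
\end{lemma}

\begin{theorem}\label{thm:gap}
Fix $q\ge2$, $w\ge2$ and a class $\F$ of fully connected heads, and let
$\HH_n=\HH_n(\relu,w,\F)$. For $n\ge w+7$ and $\eps\le1/(11w^2)$,
\[
\SC_{\rm imp}(\eps;\HH_n)=O\Big(\frac{\log n}{\eps}\Big),\qquad
\Omega\Big(\frac n\eps\Big)\le\SC_{\rm prop}(\eps;\HH_n)\le
O\Big(\frac{n\log n}{\eps}\log\frac1\eps\Big).
\]
The constants depend only on $q$, $w$ and the architecture of the head.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:relu}. For the upper bounds, let $W$ be the
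number of parameters and $L$ the number of layers. Neither depends on $n$. We use
the fact that $K$ polynomials of degree at most $D$ in $W$ variables have at most
$(O(KD))^W$ sign patterns \citep{warren68}.

To bound $\vc(\HH_n)$, fix $N$ inputs and partition the parameter space layer by
layer, as in \citet{bartlett19}. Once the signs in the earlier layers are fixed,
the $O(Nn)$ pre-activations of the next layer are polynomials of degree at most
$L$ in the parameters. So there are at most $(O(Nn))^{WL}$ labelings, and
$\vc(\HH_n)=O(\log n)$. Lemma~\ref{lem:bag} gives the first bound.

For the last bound, fix an example. The parameters that fail it are defined by an
existential formula over the reals. Its $O(n)$ quantified variables are the
perturbed input and the values of the units, and it involves $O(n)$ polynomials of
degree at most $2$. By quantifier elimination \citep{renegar92}, such a formula
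with $O(1)$ free variables is equivalent to a Boolean combination of sign
conditions on $n^{O(n)}$ polynomials of degree $n^{O(n)}$. Hence $N$ examples have
at most $(Nn^{O(n)})^W$ patterns of passing and failing, and the robust loss class
has VC dimension $O(n\log n)$. A rule that is consistent with a class of VC
dimension $V$ needs $O((V/\eps)\log(1/\eps))$ examples \citep{blumer89}, and we
apply this to $\RERM_{\HH_n}$.
\end{proof}

The original upper bound of \citet{mhs19} would not reveal this gap. It is
proportional to the dual VC dimension, which here is at least $\lfloor n/2\rfloor$.
To see this, take an input with two patches at $x=j$ for each $j\le n/2$. Moving
the $j$th pair to $j\pm\frac13$ raises $\sum_i(x_i-j)_+$ by $\frac13$, and leaves
$\sum_i(x_i-j')_+$ unchanged for every integer $j'\ne j$. So convolutional networks
are a natural family whose dual VC dimension is exponential in the VC dimension.

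\section{Some Networks Have no Proper Robust Learner}\label{sec:square}

With quadratic activations, each pooled feature is a linear function of the
moments of the patches of order at most two. So $\HH_\infty(\sq,w,\OO_w)$ consists
of intersections of $w$ halfspaces in a space of dimension $O(q^2)$. Its VC
dimension is $O(q^2w\log w)$ \citep{blumer89}, although the inputs have unbounded
length. The lower bound of Section~\ref{sec:relu} still grows with the length.

\begin{theorem}\label{thm:square}
Let $q\ge2$, $w\ge2$, $\eps\le1/(11w^2)$ and $\HH=\HH_\infty(\sq,w,\OO_w)$. Then
\[
\SC_{\rm imp}(\eps;\HH)=O\Big(\frac{q^2w\log w}{\eps}\Big)
\qquad\text{and}\qquad
\SC_{\rm prop}(\eps;\HH)=\infty .
\]
\end{theorem}

The first claim follows from Lemma~\ref{lem:bag}, and the second is proved in
Appendix~\ref{app:square}. Taking $q=w=2$ gives the following.

\begin{corollary}
There is a convolutional architecture with eight real parameters that has finite
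VC dimension and is not properly robustly learnable under $\ell_\infty$
perturbations.
\end{corollary}

\section{Discussion and Open Questions}\label{sec:discussion}

Weight sharing makes the VC dimension of a network nearly independent of the size
of its input. Our results show that proper robust learning can lose this benefit,
while improper robust learning keeps it.

The lower bounds have two limitations. First, they use real weights, as is usual
in VC theory. Some such assumption is necessary. With $b$ bits per weight the class
has at most $2^{bW}$ members, and $O(bW/\eps)$ examples suffice for $\RERM$. Our
hard distributions also use inputs that are exponentially large compared to
$\gamma$, and we do not know whether this can be avoided. Second, the learner must
use as many channels as the target, and no more. Theorem~\ref{thm:relu} shows that
enlarging the head does not help. It does not say how the sample complexity falls
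as channels are added.

Our tests rely on the adversary's freedom to move each patch independently. Does
an exponential gap also occur for $\ell_2$ perturbations, where the patches share
one budget? Does it occur for several convolutional layers, or for softmax
attention? Finally, the vote in Lemma~\ref{lem:bag} can be thinned to a number of
networks proportional to the dual VC dimension \citep{montasser26}, which here is
at least linear in $n$. Can a predictor of size polylogarithmic in $n$ attain the
improper rate?

\appendix

\section{Proofs of the General Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $p=16\eps$. The distribution $\D_v$ spreads mass $1-p$ uniformly over the
anchors, and mass $p$ uniformly over the $2m$ tests $e^s_{r,v_r}$. It is robustly
realizable by (i). Draw $v$ uniformly, draw $N\le m/(32\eps)$ examples from $\D_v$,
and let $h\in\G$ be the output of the rule. Set $Z=1$ if $h$ fails an anchor.
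Otherwise let $Z$ be the fraction of $r\in[m]$ for which $h$ fails
$e^{+1}_{r,v_r}$ or $e^{-1}_{r,v_r}$.

A fixed $r$ is not drawn with probability $(1-p/m)^N\ge1/2$. On this event, $v_r$
is uniform and independent of $h$. If $h$ passes all anchors, then by (ii) it fails
some $e^s_{r,b}$, and $b=v_r$ with probability $1/2$. Hence $\mathbb E Z\ge1/4$.
Since $Z\le1$, we get $\Pr[Z>1/8]\ge1/7$, and this also holds for some fixed $v$.

If $h$ fails an anchor, its robust risk is at least $(1-16\eps)/\alpha>\eps$.
Otherwise, $Z>1/8$ implies that its robust risk exceeds $p/16=\eps$. So the rule
fails with probability at least $1/7>1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bag}]
Let $d=\vc(\HH)$. Given $2N-1$ examples, the rule returns the majority vote of
$\RERM_\HH$ over all subsamples of size $N$, with ties resolved as $+1$. Fix a
robustly realizable sequence of $2N$ examples $(x_i,y_i)$. Let $Q$ be the set of
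indices $i$ for which the vote trained without example $i$ errs at some
$z_i\in\U(x_i)$, and fix these points $z_i$.

Let $T$ be a uniform $N$-subset of $[2N]$. Let $E_T$ be the set of $i\in Q$ such
that $\RERM_\HH$, applied to the examples in $T$, errs at $z_i$. Each $i\in Q$ lies
outside $T$ with probability $1/2$. Given that it does, it lies in $E_T$ with
probability at least $1/2$. So $\Pr[|E_T|\ge|Q|/8]\ge1/8$.

On the other hand, $E_T$ is disjoint from $T$, and a fixed set of size $s$ is
disjoint from $T$ with probability at most $2^{-s}$. If $|Q|\ge d$, Sauer's lemma
leaves at most $(e|Q|/d)^d$ possibilities for $E_T$. Thus
$1/8\le(e|Q|/d)^d\,2^{-|Q|/8}$, which gives $|Q|=O(d)$. By exchangeability, the
expected robust risk of the rule is $O(d/N)$. Markov's inequality completes the
proof.
\end{proof}

\section{Proof for Quadratic Activations}\label{app:square}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
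We verify the conditions of Lemma~\ref{lem:trap} for every $m$, with a number of
anchors that does not depend on $m$. We keep the planar coordinates, the
quantities $\xi,\mu,A_j,\omega_i,S(I)$, and the indexing \eqref{eq:index} from
Section~\ref{sec:relu}. All inputs have length $n=2m+4$, and now $t=n$. Implied
constants may depend on $m$ and $w$. As before, we choose $\kappa$ small and then
$M$ large.

\paragraph{The targets.}
Let $\lambda_1=x$, $\lambda_2=y$, and $\lambda_j=x-jM$ for $3\le j\le w$. Put
$n_j=\nabla\lambda_j$, and $\mu_j=0$ for $j\ge3$. Target $k$ has filters
$\lambda_j+\mu_j$ and thresholds $n(t^2+\mu_j^2)$. Its first two channels are on
exactly when $X_\mu\ge0$ and $Y_\mu\ge0$, respectively, where
\[
X_\nu(z)=\sum_ix_i^2+2\nu_1\sum_ix_i-nt^2,\qquad
Y_\nu(z)=\sum_iy_i^2+2\nu_2\sum_iy_i-nt^2 .
\]
For large $M$, its other channels are on for all inputs with patches of size
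$O(1)$.

\paragraph{Coarse anchors.}
On each line $\lambda_j=0$, choose $w+1$ points $p$ that are spaced $M$ apart, lie
within $O(M)$ of the origin, and are at distance at least $M$ from the other
lines. The constant sequence at $p$ is a negative anchor, and the constant
sequences at $p\pm2tn_j$ are positive anchors. Every target passes these.

Suppose $h\in\HH$ passes them. Every channel of $h$ is on at all positive anchors,
and some channel is off at each negative anchor. Fix $j$. By the pigeonhole
principle, one channel is off at two of the points on line $j$. On a constant
sequence, this channel is off exactly when the absolute value of its filter is
below some constant. Its filter must have opposite signs at the two points
$p\pm2tn_j$, since otherwise the channel would be on at their midpoint $p$.

Rescale the filter to $\ell_j$ with $\ip{\nabla\ell_j}{n_j}=1$, and write the
threshold as $n\rho_j^2$ with $\rho_j>0$. Then $\rho_j\le2t$, and
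$|\ell_j|<\rho_j$ at two points of the line that are at least $M$ apart. So
$\ell_j-\lambda_j$ has slope $O(1/M)$, and has size $O(1)$ within distance $O(M)$
of the origin. For large $M$ these $w$ channels are distinct, so they are all the
channels of $h$.

It follows that there are numbers $\nu_1,\nu_2,\beta_1,\beta_2=O(1)$ such that, on
inputs with patches of size $O(1)$, the channels $j\ge3$ of $h$ are on, and the
first two are on exactly when
\begin{equation}\label{eq:learner}
X_\nu+\beta_1+O(1/M)\ge0\qquad\text{and}\qquad Y_\nu+\beta_2+O(1/M)\ge0,
\end{equation}
respectively. Here $\nu_j=\ell_j(0)$. There is also a constant $L=O(1)$ with the
following property, for every such $h$ and every target. Among inputs with patches
of size $O(1)$, channel~2 is on whenever all $y_i\ge L-1$, and channel~1 is on
whenever all $x_i\ge L-1$.

\paragraph{Fine anchors.}
Let $t'>t$ solve $t'^2-2\xi t'=t^2$. Consider four labeled inputs, all of whose
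patches have $y=L$:
\begin{itemize}
\item half of the patches have $x=t$ and half have $x=-t$, with label $+1$;
\item the same with $t-1/M$ in place of $t$, with label $-1$;
\item all patches have $x=t'$, with label $+1$;
\item all patches have $x=-t'$, with label $+1$.
\end{itemize}
The values of $X_\nu$ on these are $0$, a negative number of size $O(1/M)$, and
$2nt'(\xi\pm\nu_1)$. So every target labels them correctly. We obtain anchors by
increasing each $|x_i|$ by $1$ in the positive inputs, and decreasing it by $1$ in
the negative one. Each input is a perturbation of its anchor, and for every target
it is a worst perturbation for channel~1. So every target passes these anchors.

If $h$ passes them too, then \eqref{eq:learner} gives $\beta_1=O(1/M)$, and then
$|\nu_1|\le\xi+O(1/M)$. Four more anchors, with $x$ and $y$ exchanged, give the
same bounds for $\beta_2$ and $\nu_2$. In total there are $\alpha=3w(w+1)+8$
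anchors, and $\alpha+16<11w^2$.

\paragraph{The tests.}
Let $c=1/16$. The negative example $T(s,r,b)$ has $2m$ choice patches
$(c+\omega_i/2,\ c+\omega_i/2)$, and four further patches
\[
(a_1-1,0),\quad(a_1'+1,0),\quad(0,a_2-1),\quad(0,a_2'+1),
\]
where $a_j\ge2$ and $a_j'\le-2$ are chosen below. The perturbation $z^I$ moves
choice patch $i$ by $(1,0)$ if $i\in I$, and by $(0,1)$ otherwise. It moves the
other four patches to $(a_1,0)$, $(a_1',0)$, $(0,a_2)$ and $(0,a_2')$.

Among sets $I$ of size $m$, the sums $\sum_ix_i$ and $\sum_iy_i$ at $z^I$ are
constant. So are $\sum_ix_i^2-\kappa S(I)$ and $\sum_iy_i^2+\kappa S(I)$. We choose
the $a_j,a_j'$ so that, for these sets,
\[
\sum_ix_i=\sum_iy_i=\frac s2,\qquad
\sum_ix_i^2=nt^2+A_1(S(I),s;0),\qquad
\sum_iy_i^2=nt^2+A_2(S(I),s;0).
\]
This prescribes a value in $[-n,n]$ for $a_j+a_j'$, and a value of at least
$n^3-n$ for $a_j^2+a_j'^2$. Since $n\ge6$, there is a real solution with $a_j\ge2$
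and $a_j'\le-2$. For $|I|=m$ and every $\nu$ we now have
\begin{equation}\label{eq:XY}
X_\nu(z^I)=A_1(S(I),s;\nu),\qquad Y_\nu(z^I)=A_2(S(I),s;\nu).
\end{equation}

\paragraph{Condition (ii).}
Suppose $h$ passes all anchors. For large $M$, Lemma~\ref{lem:digits}(b) gives
$(S,s)$ with $A_1,A_2\ge\kappa/8$. For each $r$, choose $I$ of size $m$ with
$S(I)=S$ in the test $T(s,r,S_r)$. By \eqref{eq:learner} and \eqref{eq:XY}, all
channels of $h$ are on at $z^I$. So $h$ fails that test.

\paragraph{Condition (i).}
Fix a target and one of its tests $e^s_{r,v_r}$. Suppose that some perturbation
$z$ has $X_\mu(z)\ge0$ and $Y_\mu(z)\ge0$. Below, $o(1)$ refers to $\kappa\to0$.

On the diamond around each patch, $x^2+y^2$ is maximized exactly at the positions
that this patch takes in the inputs $z^I$. The maxima sum to $2nt^2+O(\kappa)$.
Since $X_\mu(z)+Y_\mu(z)\ge0$, each patch of $z$ comes within $O(\kappa)$ of its
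maximum. By compactness, $z$ is within distance $o(1)$ of $z^I$ for some $I$.
Hence
\[
X_\mu(z)=(|I|-m)(1+2c)+o(1),\qquad Y_\mu(z)=(m-|I|)(1+2c)+o(1),
\]
which forces $|I|=m$.

Now move the patches from $z^I$ to $z$ one at a time. Take a patch that $z^I$
pushes in the $x$ direction. In $z^I$ it has $|x|\ge1$ and $|y|\le c+o(1)$. Its
displacement $(dx,dy)$ reduces $|x|$ and satisfies $|dy|\le|dx|$, because it starts
at a vertex of the diamond. So $X_\mu$ falls by at least $(2-o(1))|dx|$, and
$Y_\mu$ changes by at most $(2c+o(1))|dx|$. For small $\kappa$, neither
$X_\mu+8Y_\mu$ nor $8X_\mu+Y_\mu$ increases. The same holds for patches pushed in
the $y$ direction.

By \eqref{eq:XY} and Lemma~\ref{lem:digits}(a), at $z^I$ these two quantities equal
$\kappa(\frac{27}4-7d)$ and $\kappa(\frac{27}4+7d)$, for an integer $d\neq0$. One
of them is negative, and so it is also negative at $z$. This contradicts
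$X_\mu(z),Y_\mu(z)\ge0$. Therefore the target passes the test.

Lemma~\ref{lem:trap} now gives $\SC_{\rm prop}(\eps;\HH)\ge m/(32\eps)$ for every
$m$, so $\SC_{\rm prop}(\eps;\HH)=\infty$.
\end{proof}

\end{document}
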